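\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mcal}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Los}{L_{\rm os}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{defin*}{Definition}

\begin{document}

\title{Communication vs Computation on a Given Placement:\\ trade-offs beyond one-shot shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ezzeldin, Karmoose and Fragouli asked how little a MapReduce cluster can communicate when its files are already placed and its computation is limited. On the standard placement the answer is known: computing each intermediate value $c$ times gives a load of about $1/c$, and one-shot XORs achieve it. We show that both conclusions can fail by unbounded factors on other placements, in the same model of broadcast shuffling with exact recovery of all intermediate values.

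We study explicit placements of $K$ files on $K$ servers with $K^{\eps+o(1)}$ copies per file, for a fixed integer $c$ and $K\to\infty$. For $\eps\ge1/2$ the optimal load tends to $1/c$. For $\eps<1/2$, one-shot schemes stop at a constant gain, which we determine exactly. The optimal load nevertheless decays polynomially in $c$, with an exponent between $\eps/(2\ln(e/\eps))$ and $\eps/(1-\eps)$. Thus a coding gain can be achievable and yet require a computation load that is an arbitrarily high power of the gain. The converse covers nonlinear schemes. The scheme also gives a vanishing load with $K$ files and $K^{o(1)}$ copies per file, where one-shot schemes save asymptotically nothing.
\end{abstract}

\section{Introduction}
A cluster often runs a job on files that were placed long before the job was known. It can then choose only what each server computes and how the results are exchanged. In Coded Distributed Computing (CDC)~\cite{li}, redundant computation reduces the amount exchanged. Ezzeldin, Karmoose and Fragouli~\cite{ekf} separated this computation from storage, and asked for the least communication under a computation budget when the storage is predetermined. For the placement of~\cite{li} they gave a heuristic scheme, and a lower bound for \emph{one-shot} schemes, in which each transmission is decoded on its own. Yan, Yang and Wigger~\cite{yyw} then solved the problem, both for that placement and for a freely designed one. If each file has $r\ll K$ copies among $K$ servers and each intermediate value is computed $c\le r$ times, the optimal load is about $1/c$, and a one-shot scheme attains it.

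These results suggest two rules: a coding gain of $g$ costs about $g$ computations per value, and one-shot shuffling loses nothing. A poor placement may of course allow no gain at all. But when a placement does allow a large gain, do the two rules still hold?

A small example shows what can change. Let file $i\in\{1,2,3,4\}$ be stored on servers $i$ and $i+1$, and let $v_{k,n}$ be the value that server $k$ needs from file $n$. Consider delivering only $v_{5,1},v_{5,2},v_{1,3},v_{1,4}$. The only XOR that serves both servers $1$ and $5$ at once is $v_{5,1}\oplus v_{1,4}$, and no server can form it. One-shot delivery therefore takes four transmissions. Three suffice if servers $2,3,4$ send $v_{5,1}\oplus v_{5,2}$, $v_{5,2}\oplus v_{1,3}$ and $v_{1,3}\oplus v_{1,4}$. Server $1$ computes $v_{5,1}$, server $5$ computes $v_{1,4}$, and each unwinds the chain from its own end.

Our first contribution is a lower bound that depends on the shape of the placement as well as on the budget (Theorem~\ref{thm:converse}). Suppose servers and files can be mapped to a Euclidean space so that each file is within distance $\sqrt\eps$ of the servers that store it, while most server--file pairs are at distance at least $1$. Then every scheme, linear or not, has load at least $c^{-\eps/(1-\eps)}$, up to a factor logarithmic in $c$.

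Our second contribution is a scheme, based on polynomial interpolation, that achieves a power law on an explicit family of such placements (Theorem~\ref{thm:main}). The family has $K$ files and $r=K^{\eps+o(1)}$. As $K\to\infty$, it obeys the $1/c$ law at every integer budget if and only if $\eps\ge1/2$. For $\eps=1/10$, for example, one-shot schemes have gain $1+o(1)$, every constant gain $g$ is achievable, and any scheme that achieves it needs $c\ge g^{9-o(1)}$.

We obtain three further results. For Hamming-ball placements on the binary cube with unlimited computation, the scheme is optimal within a factor $4$, and no function of the target load alone bounds the computation needed (Theorem~\ref{thm:cube}). For placements by random XOR offsets, it gives a vanishing load with $K$ files and $K^{o(1)}$ copies (Theorem~\ref{thm:random}). In a variant where each function depends on one file, a constant saving can require a constant fraction of all possible computations (Proposition~\ref{prop:trace}).

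We do not determine the exponent exactly: our two bounds on it differ by a factor of at most $4\ln(e/\eps)$. The separations are asymptotic and require very large $K$. As in~\cite{ekf,yyw}, we count map computations and do not count XORs.

\noindent{\bf Related Work.}
Pre-set placements, without a computation budget, are studied in~\cite{wang}, which gives one-shot and few-shot schemes and conditions for their optimality. The converses in~\cite{li,yyw,yu,wang} count how many servers know and want each value, so they give only about $1/c$ on our placements. Constructions that use few files or packets, such as~\cite{kr,std}, are one-shot. Our one-shot construction swaps coordinates, in the spirit of~\cite{ams}.

In index coding, linear codes can beat clique covers by a polynomial factor, even on graphs with no short odd cycles~\cite{gh}. Locally decodable index codes~\cite{nkld} limit how much of the broadcast a receiver reads, and~\cite{ak} studies the removal of a single side-information edge. Here the total amount of side information is limited.

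We use several known tools. The rank bound is the Croot--Lev--Pach lemma~\cite{clp}. Dvir and Edelman~\cite{de} used it to write XOR-invariant matrices as low rank plus sparse, and this is the idea behind our scheme; the related shift problem is studied in~\cite{prs}. Porter and Wootters~\cite{pw} showed how to remove a central sender at the price of a factor $2$. Our converse combines the acyclic bound~\cite{bbjk} with Gaussian rounding as in~\cite{kms} and with the random slabs of~\cite{diim}. To our knowledge, the resulting trade-offs are new.

\section{System Model}
\noindent{\bf Notation.}
We write $[a:b]=\{a,\dots,b\}$ and $\binom m{\le d}=\sum_{0\le i\le d}\binom mi$. The number of nonzero coordinates of $x$ is $\wt(x)$. The binary entropy in nats is $H(\eps)\le\eps\ln(e/\eps)$, and $\binom m{\le\eps m}\le e^{H(\eps)m}$ for $\eps\le1/2$. The standard Gaussian tail $\bar\Phi$ satisfies
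\begin{equation}\label{eq:tail}
\frac{e^{-\tau^2/2}}{\sqrt{2\pi}\,(1+\tau)}\le\bar\Phi(\tau)\le\frac12e^{-\tau^2/2},\qquad\tau\ge0.
\end{equation}
For an integer $d\ge0$, let $\beta(m,d)$ be the probability that a sum of $m$ independent uniform signs exceeds $d$. By Hoeffding's inequality,
\begin{equation}\label{eq:beta}
\beta(m,d)=2^{-m}\binom{m}{\le\frac{m-d-1}2}\le e^{-(d+1)^2/(2m)}.
\end{equation}

\noindent{\bf MapReduce framework.}
We use the model of~\cite{ekf} with $K$ servers, $N$ files and one output function per server. The function of server $k$ needs a $T$-bit intermediate value $v_{k,n}$ from every file $n$.

\noindent 1) {\em Placement Phase:} Server $k$ stores a set $\mcal M_k$ of files. These sets are given and cover all files.

\noindent 2) {\em Map Phase:} Each server computes a prescribed set of bits of intermediate values of the files it stores. As in the lower bound of~\cite{ekf}, partial computations are allowed, and one bit costs $1/T$ of a computation. For a bit $b$ of $v_{k,n}$, we call $k$ its \emph{requester} and write $\mcal C(b)$ for the set of servers that compute it.

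\noindent 3) {\em Shuffle Phase:} Each server broadcasts a message of prescribed length, which is an arbitrary function of the bits it has computed.

\noindent 4) {\em Reduce Phase:} Server $k$ recovers $v_{k,n}$ for all $n$ from the messages and the bits it has computed. This must succeed for all values of the $NKT$ bits, so no $\mcal C(b)$ is empty.

\medskip
\noindent{\bf Performance metrics.} We use three quantities.

\noindent$\bullet$ {\em Load Redundancy:} $r=\sum_k|\mcal M_k|/N$.

\noindent$\bullet$ {\em Computation Load:} the average of $|\mcal C(b)|$ over all bits. This is $C_{total}/(NK)$ in the notation of~\cite{ekf}, and it lies in $[1,r]$.

\noindent$\bullet$ {\em Communication Load:} the total message length divided by $NKT$.

For a given placement, $L^\star(c)$ is the infimum of the communication load over all $T$ and all schemes with computation load at most $c$. Uncoded delivery shows that $L^\star(1)\le1$.

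\begin{rem}
Several functions per server, or several files in place of each file, amount to a larger $T$. Our lower bounds hold for every $T$, so they are not caused by a shortage of files.
\end{rem}

\noindent{\bf One-shot schemes.}
A scheme is \emph{one-shot} if two conditions hold. Each transmitted bit is the XOR of $\ell\ge1$ bits with distinct requesters, each of which has computed the other $\ell-1$ bits. Each bit that its requester does not compute appears in such an XOR. This is the class for which the lower bound in~\cite{ekf} is derived. We write $\Los(c)$ for the optimum over this class.

Lemmas 1 and 2 of~\cite{yyw}, with the Cauchy--Schwarz inequality, give for every placement with $r<K$
\begin{equation}\label{eq:yyw}
\Los(c)\ge L^\star(c)\ge\frac{(1-r/K)^2}{c-r/K}.
\end{equation}
This covers partial computations, since each bit position can be treated as a separate file.

\section{On the relation between placement and computation}\label{sec:placement}
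The bound~\eqref{eq:yyw} sees the placement only through $r$. We now describe placements on which it is tight for some parameters and far from tight for others.

\medskip
\noindent{\bf Offset and grid placements.}
Let $\Gamma$ be a finite vector space over $\F_2$, and let $\mcal A\subseteq\Gamma$ be nonempty. In the \emph{offset placement}, servers and files are both indexed by $\Gamma$, and $\mcal M_k=k+\mcal A$. Thus $N=K=|\Gamma|$, each server stores $r=|\mcal A|$ files, and each file has $r$ copies. For $u\in\Gamma$, we call the $K$ values $v_{k,k+u}$ \emph{class} $u$. If $u\in\mcal A$, the requesters compute this class themselves.

The \emph{grid placement} with parameters $(q,t,\rho)$, where $q$ is a power of two, has $\Gamma=\F_q^t$ and $\mcal A=\{a:\wt(a)\le\rho\}$. A server stores the files whose labels differ from its own in at most $\rho$ coordinates.

For $0<\eps<1$, let $\mcal G_\eps$ be the sequence of grid placements in which $t$ runs through the factorials, $q=2^t$ and $\rho=\lfloor\eps t\rfloor$. Every fixed integer divides $t$ eventually. Since $q^\rho\le r\le2^tq^\rho$, we have $r=K^{\eps+o(1)}$. A pair $(k,n)$ is \emph{far} if $\wt(k+n)=t$. The fraction of far pairs is $(1-1/q)^t=1-o(1)$.

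For $\eps<1/2$, let $\ell_\eps$ be the largest odd integer not exceeding $1/(1-2\eps)$. For $\eps\ge1/2$, let $\ell_\eps=\infty$. Note that $\ell_\eps=1$ when $\eps<1/3$.

\begin{thm}\label{thm:main}
Fix $0<\eps<1$ and an integer $c\ge1$. The following hold on $\mcal G_\eps$ as $K\to\infty$.

\noindent(a) $\Los(c)=1/\min\{c,\ell_\eps\}+o(1)$.

\noindent(b) If $\eps\ge1/2$, then $L^\star(c)=1/c+o(1)$.

\noindent(c) If $\eps<1/2$, then for all large $K$
\[
\frac{c^{-\theta_+}}{6+9\sqrt{\ln c}}-o(1)\le L^\star(c)\le5\,c^{-\theta_-},
\]
where
\[
\theta_+=\frac{\eps}{1-\eps},\qquad\theta_-=\frac{\eps^2}{2H(\eps)}\ge\frac{\eps}{2\ln(e/\eps)}.
\]
(d) $L^\star(c)\ge1-3\,(\eps\ln(c+1))^{1/4}-o(1)$.
\end{thm}

We prove (a) and (b) here, and (c) and (d) in Section~\ref{sec:tradeoff}.

\begin{proof}[Proof of (a) and (b)]
For an integer $\ell\ge1$, let $\ell'$ denote the odd number among $\ell$ and $\ell+1$. Then $\ell\le\ell_\eps$ is equivalent to $(1-2\eps)\ell'\le1$, that is, to
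\begin{equation}\label{eq:plotkin}
1-\eps\le\frac{\ell'+1}{2\ell'}.
\end{equation}

\emph{Lower bound.} We use a Plotkin-type count. Suppose that a one-shot XOR sent by server $j$ contains $\ell\ge1$ bits that belong to far pairs $(k_1,n_1),\dots,(k_\ell,n_\ell)$. List each pair $(k_i,n_{i'})$ with $i\ne i'$ once, and each pair $(j,n_i)$ twice. In each of these $\ell(\ell+1)$ pairs the server stores the file, so the two labels agree in at least $(1-\eps)t$ coordinates.

Now fix a coordinate. Let $\sigma$ be a most frequent symbol there among $n_1,\dots,n_\ell$, and let $s$ be its multiplicity. If $n_i$ has the symbol $\sigma$, then $k_i$ does not, so $k_i$ agrees with at most $\ell-s$ of the files. Each of the other $\ell-s$ requesters agrees with at most $s$ files, and so does $j$. The number of listed pairs that agree in this coordinate is therefore at most
\[
2s(\ell-s)+2s\le2\Big\lfloor\frac{(\ell+1)^2}4\Big\rfloor=\ell(\ell+1)\,\frac{\ell'+1}{2\ell'}.
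\]
Averaging over coordinates gives~\eqref{eq:plotkin}, so $\ell\le\ell_\eps$. Every bit of a far pair must be transmitted. Hence $\Los(\infty)\ge1/\ell_\eps-o(1)$. Also $\Los(c)\ge L^\star(c)\ge1/c-o(1)$ by~\eqref{eq:yyw}.

\emph{Scheme.} Let $\ell=\min\{c,\ell_\eps\}$. Label the $t$ coordinates by the subsets of $[0:\ell']$ of size $(\ell'+1)/2$, using each subset equally often. Let $\mcal S_i$ be the set of coordinates whose label contains $i$. For $i\ne i'$, \eqref{eq:plotkin} gives
\[
|\mcal S_i\triangle\mcal S_{i'}|=t\,\frac{\ell'+1}{2\ell'}\ge(1-\eps)t.
\]
Take a class $u$ with $\wt(u)=t$, and let $u_i$ equal $u$ on $\mcal S_i$ and zero elsewhere. For each $x\in\Gamma$, form the group of the $\ell+1$ distinct servers $x+u_i$, $i\in[0:\ell]$. Member $i$ needs a value of file $x+u_i+u$. Every other member $i'$ stores this file, because $u+u_i+u_{i'}$ vanishes on $\mcal S_i\triangle\mcal S_{i'}$.

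Cut each value of the class into $\ell+1$ equal parts, and let each group deliver part $i$ to its member $i$. Every part belongs to exactly one group. Inside a group we run the exchange of~\cite{li}. Each part is computed by the $\ell$ other members and is split into $\ell$ pieces, one assigned to each of them. Each member broadcasts the XOR of the $\ell$ pieces assigned to it. This is one-shot, computes each bit $\ell$ times, and has load $1/\ell$ on the class. The remaining $o(1)$ fraction of the classes is delivered uncoded. This proves (a) and (b).
\end{proof}

\section{A trade-off beyond one-shot shuffling}\label{sec:tradeoff}
For $\eps<1/2$, the proof above shows that no budget takes a one-shot scheme below load $1/\ell_\eps-o(1)$. We first bound what any scheme can do with a larger budget, and then give a scheme that uses it.

\medskip
\noindent{\bf Lower bound for all schemes.}
We start from the acyclic bound~\cite{bbjk} and the cut-set bound.

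\begin{lem}\label{lem:cuts}
(i) For any ordering of the servers, the total message length is at least the number of bits $b$ whose requester comes strictly before every server in $\mcal C(b)$.

\noindent(ii) For any partition of the servers into cells, the total message length is at least the number of bits $b$ for which $\mcal C(b)$ lies in one cell and the requester lies in another.
\end{lem}
\begin{proof}
(i) Set all uncounted bits to zero, and go through the servers in order. A counted bit that server $k$ computes has an earlier requester, so it has already been recovered. We can therefore run the decoder of $k$. Hence the messages determine all counted bits.

(ii) Fix a cell. Set all bits to zero except the counted bits computed in that cell. Everything computed or sent outside the cell is now constant. The requesters are outside, so the messages of the cell determine these bits. Sum over the cells.
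\end{proof}

\begin{defin*}
A placement is \emph{$(\eps,p)$-local} if there are points $x_j$ for the servers and $y_n$ for the files in a Euclidean space such that $\|x_j-y_n\|^2\le\eps$ whenever $n\in\mcal M_j$, and $\|x_k-y_n\|\ge1$ for at least a fraction $p$ of all pairs $(k,n)$.
\end{defin*}

\begin{thm}\label{thm:converse}
Let $0<\eps<1$, $0<p\le1$ and $\theta=\eps/(1-\eps)$. For every $(\eps,p)$-local placement and every $c\ge1$,
\begin{align}
L^\star(c)&\ge\frac p2\,\bar\Phi\Big(\sqrt{2\theta\ln(c/p)}\Big),\label{eq:lb1}\\
L^\star(c)&\ge p-3\,\big(\eps\ln(c+1)\big)^{1/4}.\label{eq:lb2}
\end{align}
\end{thm}
\begin{proof}
Fix a scheme, and let $G$ be a standard Gaussian vector. Call a bit of $v_{k,n}$ \emph{distant} if $D=\|x_k-y_n\|\ge1$. Consider such a bit $b$, and put $s=|\mcal C(b)|$.

\emph{Proof of~\eqref{eq:lb1}.} Order the servers by decreasing $\langle G,x_j\rangle$, breaking ties arbitrarily. Let $\xi=(x_k-y_n)/D$. For $j\in\mcal C(b)$, write $x_k-x_j=a_j\xi+w_j$ with $w_j\perp\xi$. Then
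\[
(D-a_j)^2+\|w_j\|^2=\|x_j-y_n\|^2\le\eps D^2.
\]
It follows that $a_j>0$. It also follows that $\|w_j\|^2\le\theta a_j^2$, because
\[
\theta a_j^2+(D-a_j)^2-\eps D^2=\frac{(a_j-(1-\eps)D)^2}{1-\eps}\ge0.
\]
Therefore
\[
\langle G,x_k-x_j\rangle=a_j\big(\langle G,\xi\rangle+Z_j\big),
\]
where the $Z_j=\langle G,w_j\rangle/a_j$ are centered Gaussians of variance at most $\theta$, jointly independent of $\langle G,\xi\rangle$.

Let $\tau=\sqrt{2\theta\ln s}$. By~\eqref{eq:tail}, $\Pr(Z_j<-\tau)\le1/(2s)$. So with probability at least $1/2$, all the $Z_j$ are at least $-\tau$. If in addition $\langle G,\xi\rangle>\tau$, then $k$ comes before all of $\mcal C(b)$. Lemma~\ref{lem:cuts}(i) thus counts $b$ with probability at least $F(s)/2$, where $F(s)=\bar\Phi(\sqrt{2\theta\ln s})$.

The derivative
\[
F'(s)=-\frac{\sqrt\theta\,s^{-1-\theta}}{2\sqrt{\pi\ln s}}
\]
is negative and increasing for $s>1$, so $F$ is decreasing and convex on $[1,\infty)$. Distant bits form at least a fraction $p$ of all bits, so their average $s$ is at most $c/p$. Taking the expectation over $G$ and applying Jensen's inequality gives~\eqref{eq:lb1}.

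\emph{Proof of~\eqref{eq:lb2}.} Let $\delta=(\eps\ln(c+1))^{1/4}$ and $W=3\delta$. Let $U$ be uniform on $[0,W)$ and independent of $G$. Assign each point $x$ to the cell $\lfloor(\langle G,x\rangle+U)/W\rfloor$. Lemma~\ref{lem:cuts}(ii) counts $b$ unless one of two events occurs.

The first is that $x_k$ lies in the cell of $y_n$. The variable $Z=\langle G,x_k-y_n\rangle$ has density at most $1/\sqrt{2\pi}$. So this event has probability
\[
\mathbb E\max\{0,1-|Z|/W\}\le W/\sqrt{2\pi}.
\]

The second is that some $x_j$ with $j\in\mcal C(b)$ lies outside the cell of $y_n$. Consider the $s+1$ numbers $0$ and $\langle G,x_j-y_n\rangle$, $j\in\mcal C(b)$. Given $G$, the event has probability at most their range divided by $W$. They are centered Gaussians of variance at most $\eps$, so their expected range is at most $2\sqrt{2\eps\ln(s+1)}$. This expression is increasing and concave in $s$, so its average over all bits is at most $2\sqrt2\,\delta^2$.

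Hence the load is at least
\[
p-\frac{W}{\sqrt{2\pi}}-\frac{2\sqrt2\,\delta^2}{W}\ge p-3\delta.\qedhere
\]
\end{proof}

\noindent{\bf Interpolated CDC (I-CDC).}
Consider any offset placement and a class $u\notin\mcal A$. Let $\mcal U\subseteq\Gamma$ be an $\F_2$-subspace of dimension $m$ that contains $u$. We say that $\mcal B\subseteq\mcal A\cap\mcal U$ \emph{interpolates $u$ to degree $d$} if
\begin{equation}\label{eq:interp}
P(u)=\sum_{a\in\mcal B}P(a)
\end{equation}
for every polynomial $P:\mcal U\to\F_2$ of degree at most $d$. Taking $P=1$ shows that $\mcal B$ is nonempty.

Write $z_k=v_{k,k+u}$ for the values of the class. With sums taken bitwise over $\F_2$, define
\[
\sigma_j=\sum_{a\in\mcal B}z_{j+u+a},\qquad\psi_j=z_j+\sigma_j,\qquad j\in\Gamma.
\]
The scheme rests on three observations.

\noindent{\bf Obs. 1.} The value $z_{j+u+a}$ belongs to file $j+a$, which server $j$ stores. So server $j$ can form $\sigma_j$ with $|\mcal B|$ computations, and can then recover $z_j$ from $\psi_j$.

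\noindent{\bf Obs. 2.} Fix $a_0\in\mcal B$. The value $z_j$ is a term of $\sigma_{j+u+a_0}$. So $\psi_j$ can be announced with two transmissions and no further computation.

\noindent{\bf Obs. 3.} The linear forms $\psi_j$ span a space of dimension at most $2K\beta(m,d)$.

To prove this, let $f:\mcal U\to\F_2$ be the indicator of $\mcal B\cup\{u\}$, and choose coordinates $x_1,\dots,x_m$ on $\mcal U$. By~\eqref{eq:interp}, $\sum_xf(x)P(x)=0$ whenever $\deg P\le d$. The coefficient of $\prod_{i\in\mcal I}x_i$ in the multilinear form of $f$ is
\[
\sum_xf(x)\prod_{i\notin\mcal I}(1+x_i),
\]
which therefore vanishes for $|\mcal I|\ge m-d$. Thus $\deg f\le m-d-1$.

The matrix that maps $(z_k)$ to $(\psi_j)$ is block diagonal, with one block for each of the $K/2^m$ cosets of $\mcal U$. Every block equals $(f(x+y+u))_{x,y\in\mcal U}$. We now argue as in~\cite{clp}. Each monomial of $f(x+y+u)$ has degree at most $(m-d-1)/2$ in $x$ or in $y$. Group the monomials by such a low-degree factor. Each group is a matrix of rank at most one, and by~\eqref{eq:beta} there are at most $2\cdot2^m\beta(m,d)$ groups. Summing over the blocks proves Obs.~3.

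I-CDC delivers class $u$ as follows.

\noindent$\bf 1)$ Each server $j$ computes $z_{j+u+a}$ for all $a\in\mcal B$.

\noindent$\bf 2)$ Let $\mcal J\subseteq\Gamma$ index a basis among the forms $\psi_j$. For each $j\in\mcal J$, server $j$ broadcasts $\sigma_j$ and server $j+u+a_0$ broadcasts $z_j$.

\noindent$\bf 3)$ Each server $k$ forms $\psi_j$ for $j\in\mcal J$, obtains $\psi_k$ as a sum of some of these, and outputs $z_k=\psi_k+\sigma_k$.

The scheme uses one round and only XORs of whole intermediate values. We have proved the following.

\begin{prop}\label{prop:icdc}
In an offset placement, let $u\notin\mcal A$, and suppose that $\mcal B$ interpolates $u$ to degree $d$ in a subspace of dimension $m$. Then class $u$ can be delivered with $K|\mcal B|$ computations and at most $4KT\beta(m,d)$ transmitted bits.
\end{prop}

Interpolating sets are easy to find. Given a basis of $\mcal U$, the coefficient of $\prod_{i\in\mcal I}x_i$ in $P$ is the sum of $P$ over the points supported in $\mcal I$. So if $\deg P\le d$, then $P(u)$ is a fixed $\F_2$-linear combination of the values of $P$ at the sums of at most $d$ basis vectors. If all these sums lie in $\mcal A$, there is an interpolating set with
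\begin{equation}\label{eq:size}
|\mcal B|\le\binom m{\le d}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
Map each label in $\F_q^t$ to the concatenation of the indicator vectors of its $t$ symbols, divided by $\sqrt{2t}$. The squared distance between $k$ and $n$ is then $\wt(k+n)/t$. So $\mcal G_\eps$ is $(\eps,1-o(1))$-local, and~\eqref{eq:lb2} gives (d). The lower bound in (c) follows from~\eqref{eq:lb1} and~\eqref{eq:tail}, because $\theta_+<1$ and $2\sqrt{2\pi}\,(1+\sqrt{2\ln c})\le6+9\sqrt{\ln c}$.

For the upper bound, let $m=\lfloor\ln c/H(\eps)\rfloor$. Then
\begin{equation}\label{eq:round}
4e^{-\eps^2m/2}\le4e^{1/8}c^{-\theta_-}\le5c^{-\theta_-}.
\end{equation}
If $m=0$, this shows that uncoded delivery suffices. Otherwise, split the $t$ coordinates into $m$ equal blocks, and let $d=\lfloor\eps m\rfloor$.

Take a class $u\notin\mcal A$. The nonzero restrictions of $u$ to the blocks, extended by zeros, are linearly independent. They form a basis of an $\F_2$-subspace $\mcal U\ni u$ of some dimension $m'\le m$. A sum of at most $d$ of them has weight at most $dt/m\le\eps t$, so it lies in $\mcal A$. By~\eqref{eq:size}, there is an interpolating set with $|\mcal B|\le e^{H(\eps)m}\le c$. By Proposition~\ref{prop:icdc} and~\eqref{eq:beta}, the load on the class is at most
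\[
4\beta(m',d)\le4e^{-(d+1)^2/(2m)}\le4e^{-\eps^2m/2}.
\]
Classes in $\mcal A$ cost one computation per value and no communication. Now~\eqref{eq:round} completes the proof.
\end{proof}

For $\eps<1/2$ and $K\to\infty$, the computation load needed for a gain $g$ on $\mcal G_\eps$ therefore lies between $g^{(1-\eps)/\eps-o(1)}$ and $(5g)^{1/\theta_-}$, where $o(1)$ refers to $g\to\infty$. The budget that I-CDC uses does not depend on $K$, although $r$ grows polynomially in $K$.

\medskip
\noindent{\bf Comparison on the binary cube.}
For $q=2$ and an unlimited budget, I-CDC is optimal within a constant factor for all parameters.

\begin{thm}\label{thm:cube}
For the grid placement $(2,t,\rho)$, let $\Pi=\Pr(\mathrm{Bin}(2t,1/2)>t+\rho)$. Then
\[
\Pi\le L^\star(\infty)\le4\Pi.
\]
In particular, fix $\lambda>0$, let $\rho=\lceil\lambda\sqrt t\,\rceil$, and let $t=\log_2K\to\infty$. Then load $4e^{-\lambda^2}$ is achievable with $\ln c=O(\sqrt t\,\ln t)$, whereas $L^\star(c)=1-o(1)$ whenever $\ln c=o(\sqrt t)$.
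\end{thm}
\begin{proof}
For independent uniform $k$ and $n$, we have $\Pi=\Pr(\wt(k)-\wt(n)>\rho)$. Order the servers by decreasing weight. Every server that stores $n$ has weight at most $\wt(n)+\rho$. So Lemma~\ref{lem:cuts}(i) gives $L^\star(\infty)\ge\Pi$.

For a class $u\notin\mcal A$, take as a basis the unit vectors in the support of $u$, and take $d=\rho$. Proposition~\ref{prop:icdc} gives load at most $4\beta(\wt(u),\rho)$ on this class. Given $k+n=u$, the difference $\wt(k)-\wt(n)$ is a sum of $\wt(u)$ independent uniform signs. Averaging over $u$ therefore gives $L^\star(\infty)\le4\Pi$.

Hoeffding's inequality gives $\Pi\le e^{-\rho^2/t}$, and the computation load is at most $r\le(t+1)^\rho$. Finally, embed the cube in $\mathbb R^t$ with edge length $\sqrt{3/t}$. Since $\Pr(\wt(k+n)<t/3)\le e^{-t/18}$, the placement is $(3\rho/t,\,1-e^{-t/18})$-local. The last claim follows from~\eqref{eq:lb2}.
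\end{proof}

Thus, for every $\eta>0$ and every budget $c$, there is a placement on which load $\eta$ is achievable but every scheme within the budget has load at least $1-\eta$.

\medskip
\noindent{\bf Random offsets.}
The advantage over one-shot shuffling does not rely on the grid structure.

\begin{thm}\label{thm:random}
Let $\Gamma=\F_2^\nu$, and let $\mcal A$ be the set of values of $R\le K$ independent uniform elements of $\Gamma$. Then
\[
\mathbb E\,L^\star(\sqrt R)\le4\exp\Big(-\frac{\ln^2R}{8\nu\ln^2(\nu+1)}\Big)+\frac1{\sqrt R}.
\]
In contrast, $\Los(\infty)\ge1-R^3/K$ for every placement of $K$ files on $K$ servers with at most $R$ files per server and at most $R$ copies per file.
\end{thm}
\begin{proof}
Let $d=\lfloor\ln R/(2\ln(\nu+1))\rfloor$ and $\Delta=\binom\nu{\le d}$, so that $\Delta\le(\nu+1)^d\le\sqrt R$. Associate with each point of $\Gamma$ the vector in $\F_2^\Delta$ of the values at that point of all multilinear monomials of degree at most $d$.

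Let $u$ be uniform and independent of the $R$ offsets. Among the resulting $R+1$ vectors, those outside the span of the others are linearly independent, so there are at most $\Delta$ of them. By symmetry, the vector of $u$ is outside the span of the offsets' vectors with probability at most $\Delta/(R+1)\le1/\sqrt R$. Such classes are delivered uncoded. Every other class $u\notin\mcal A$ is interpolated to degree $d$ in $\mcal U=\Gamma$ by at most $\Delta$ offsets. Proposition~\ref{prop:icdc} and~\eqref{eq:beta} give the first claim.

Now consider a one-shot scheme. Suppose that a bit of $v_{k,n}$ is computed by $k$ or is XORed with another bit. Then there are a file $n'$ and a server $j$ such that $n'\in\mcal M_k$ and $n,n'\in\mcal M_j$. For each $k$, at most $R^3$ files $n$ have this property. The bits that $k$ needs from all other files must be sent alone.
\end{proof}

If $\ln R/(\sqrt\nu\ln\nu)\to\infty$ and $R=o(K^{1/3})$, the optimal load therefore tends to $0$ in probability, while the one-shot load tends to $1$. This range includes values $R=K^{o(1)}$.

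\section{A job whose saving is proportional to its computation}
The starting point of~\cite{ekf} was that many possible computations can be skipped. We close with a job for which a constant saving needs a constant fraction of them. In this section only, we leave the model in which every function depends on every file.

Let $m\ge2$ and $N=2^m-1$. There are $N$ files and $N$ workers, both indexed by $\mathbb Z_N$. Worker $k$ needs a single value $z_k$, which belongs to file $k$, and it stores the files $k+2^i$ for $i\in[0:m-1]$. One further server stores all files and needs nothing. Thus $r=m+1$. We normalize both loads by the $N$ values of the job, so $c=r$ means that all possible computations are performed. Digraphs built from cyclic codes in this way were studied in~\cite{gr}.

\begin{prop}\label{prop:trace}
For this job and $1\le c\le r$,
\[
1-\frac{c}{r-1}\le L^\star(c)\le1-\frac{c-1}{2(r-1)}.
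\]
\end{prop}
\begin{proof}
Lemma~\ref{lem:cuts}(i) applies without change. Choose $l\in[0:m-1]$ and $s\in\mathbb Z_N$ uniformly and independently. Give worker $k$ the position $(2^lk+s)\bmod N$. Order the workers by decreasing position, and put the extra server last.

The workers that can compute $z_k$ are the $k-2^i$. Such a worker comes before $k$ exactly when the position of $k$ is less than $2^{(i+l)\bmod m}$. This has probability
\[
\frac1m\cdot\frac{1+2+\dots+2^{m-1}}{N}=\frac1m.
\]
So a bit $b$ is counted with probability at least $1-|\mcal C(b)|/m$, which gives the lower bound.

For $c=r$, worker $k$ can decode from $\psi_k=z_k+\sum_iz_{k+2^i}$. These forms make up a circulant matrix of odd order over $\F_2$. Over $\F_{2^m}$ it is diagonalizable, with eigenvalues $1+\sum_i\omega^{2^i}=1+\mathrm{Tr}(\omega)$ for $\omega\ne0$. Its rank is thus the number of nonzero elements of trace zero, which is $2^{m-1}-1<N/2$. The extra server broadcasts a basis of the forms, at load less than $1/2$.

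For smaller $c$, use this scheme on $\lfloor T(c-1)/(r-1)\rfloor$ bits of each value, send the other bits uncoded, and let $T\to\infty$.
\end{proof}

For $c\ge2$, no scheme for this job saves more than four times what is saved by time sharing between uncoded delivery and full computation.

\begin{thebibliography}{99}
\bibitem{li} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp. 109--128, 2018.

\bibitem{ekf} Y.~H. Ezzeldin, M.~Karmoose, and C.~Fragouli, ``Communication vs distributed computation: an alternative trade-off curve,'' in \emph{Proc. IEEE ITW}, 2017, arXiv:1705.08966.

\bibitem{yyw} Q.~Yan, S.~Yang, and M.~Wigger, ``Storage, computation, and communication: A fundamental tradeoff in distributed computing,'' in \emph{Proc. IEEE ITW}, 2018, arXiv:1806.07565.

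\bibitem{wang} Y.~Wang and Y.~Wu, ``Coded distributed computing with pre-set assignments of data and output functions,'' arXiv:2201.06300.

\bibitem{yu} Q.~Yu, S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``How to optimally allocate resources for coded distributed computing?'' in \emph{Proc. IEEE ICC}, 2017, arXiv:1702.07297.

\bibitem{kr} K.~Konstantinidis and A.~Ramamoorthy, ``Leveraging coding techniques for speeding up distributed computing,'' arXiv:1802.03049.

\bibitem{std} K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{ams} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. ACM STOC}, 2012.

\bibitem{gh} A.~Golovnev and I.~Haviv, ``The (generalized) orthogonality dimension of (generalized) Kneser graphs: Bounds and applications,'' arXiv:2002.08580.

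\bibitem{nkld} L.~Natarajan, P.~Krishnan, V.~Lalitha, and H.~Dau, ``Locally decodable index codes,'' arXiv:1910.08745.

\bibitem{ak} F.~Arbabjolfaei and Y.-H. Kim, ``On critical index coding problems,'' arXiv:1504.06760.

\bibitem{clp} E.~Croot, V.~F. Lev, and P.~P. Pach, ``Progression-free sets in $\mathbb Z_4^n$ are exponentially small,'' \emph{Ann. of Math.}, vol.~185, no.~1, pp. 331--337, 2017.

\bibitem{de} Z.~Dvir and B.~Edelman, ``Matrix rigidity and the Croot--Lev--Pach lemma,'' arXiv:1708.01646.

\bibitem{prs} P.~Pudl\'ak, V.~R\"odl, and J.~Sgall, ``Boolean circuits, tensor ranks, and communication complexity,'' \emph{SIAM J. Comput.}, vol.~26, no.~3, 1997.

\bibitem{pw} A.~Porter and M.~Wootters, ``Embedded index coding,'' arXiv:1904.02179.

\bibitem{bbjk} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

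\bibitem{kms} D.~Karger, R.~Motwani, and M.~Sudan, ``Approximate graph coloring by semidefinite programming,'' \emph{J. ACM}, vol.~45, no.~2, 1998.

\bibitem{diim} M.~Datar, N.~Immorlica, P.~Indyk, and V.~S. Mirrokni, ``Locality-sensitive hashing scheme based on $p$-stable distributions,'' in \emph{Proc. ACM Symp. Comput. Geom.}, 2004.

\bibitem{gr} M.~Gadouleau and S.~Riis, ``Graph-theoretical constructions for graph entropy and network coding based communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.
\end{thebibliography}
\end{document}
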